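# When the Distance Warps Time: Limits of Certified Retrieval for Incomplete Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of candidates for a query with gaps is certified when no admissible way of filling the gaps can reverse it. Shen gave an exact polynomial-time certificate for window-minimum distances. Dynamic time warping (DTW), the best forecaster in that study, was left uncovered. We prove that DTW has no efficient certificate, even for rankings that are stable by a margin linear in the length. There is an absolute ε > 0 for which the following task has no quasi-polynomial algorithm unless all of NP does. Given univariate series of length n with values in [0,1], decide whether one candidate wins by εn under every completion or loses by εn under some completion. This holds for a single contiguous gap in which any value of [0,1] is allowed. For general boxes we also nearly locate the Sakoe–Chiba band width at which the problem becomes hard. Logarithmic bands allow polynomial time and polylogarithmic bands allow quasi-polynomial time. Under the exponential time hypothesis, a band of width exp((log log n)^C) allows neither. The proof shows how one monotone alignment can verify that an arbitrary completion encodes a satisfying assignment.

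**Index Terms.** similarity search, missing values, dynamic time warping, certified retrieval, hardness of approximation

## I. Introduction

An operator who searches an archive with an incomplete series wants to know whether the answer depends on the missing values. Shen [1] expressed this through the worst-case ranking gap of two candidates over a box of completions, and computed it in $O(n^4)$ time for window-minimum distances. That method compares fixed time positions, which [1] lists as a limitation. The limitation matters, since tuned DTW reduced the forecast error of the L1 distance by 5.7% to 11.8% in the same experiments.

A user would settle for much less than an exact DTW certificate. It would be enough to certify the pairs that are far from a tie, and to do so for the commonest gaps. In [1], 78% of the gap patterns are one contiguous block, and a missing value ranges over the whole scale of the sensor. Hardness of the exact problem would not exclude such a certificate, because a reduction in which one violated constraint changes a few matched pairs says nothing about a margin of $\varepsilon n$.

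This paper shows that even this weaker certificate is out of reach. It makes three contributions.

- **Hardness at linear margin.** Unless NP has quasi-polynomial algorithms, no efficient sound test certifies all pairs with margin $\varepsilon n$, even for one gap with the trivial box.
- **The role of the band.** Approximate certification is tractable for narrow bands and becomes hard just beyond polylogarithmic width.
- **A consistency test by one alignment.** We construct a test in which every inconsistency of a completion improves the best alignment. Its gains add up over an unbounded number of scales, which keeps the margin constant.

## II. Related Work

**Certain predictions and guaranteed mining.** Karlaš et al. [2] certify nearest-neighbour predictions over incomplete training data, and Zhu et al. [3] give admissible motif discovery with gaps. Liu et al. [4] certify smoothed anomaly detectors against perturbations that are small in DTW. We use the model of [1], where the distance itself is evaluated on an uncertain query.

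**Uncertain curves.** The closest published lower bounds concern the largest Fréchet distance over the realisations of an uncertain curve. Computing it is NP-hard in the plane [5], [6] and on the line [7]. The Fréchet distance is a bottleneck measure, so one matched pair can decide it. DTW is a sum, and our reduction must change a constant share of that sum. Proposition 4 is an analogue of the algorithms for narrow bands in [6].

**Complexity of DTW.** Conditional lower bounds for complete series [8]–[10] concern the quadratic running time. Our last step uses separators in the manner of [8], [9].

**Proof systems and codes.** We start from the PCP theorem [11]. Lemma 10 encodes the sum-check protocol [12] for inner products [13], with the folding step of [14]. Interactive proofs were used for subsequence problems in [15]. Recursive shifts and substitution by codewords appear in [16], and the greedy code is as in [17]. The cancellation in Proposition 7 is inspired by the Boyer–Moore majority vote [18]. Its choice of scale is a standard energy argument, related to the one used for alignments in [19].

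## III. Problem and Guarantees

### A. Setting

**Definition 1 (Ranking gap under DTW).** An uncertain query is a product $\mathcal Q=I_1\times\dots\times I_n$ of closed intervals, and its points are the completions. A slot is missing when its interval is not a single point. A warping path joins the first index pair of two series to the last by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is $\sum|x_t-a_i|^p$, where $p\in\{1,2\}$, and $\mathrm{DTW}(x,a)$ is the least cost. A band of width $w$ requires $|t-i|\le w$ [20]. Following [1], put

$$\Gamma(a,b)=\max_{x\in\mathcal Q}\frac{\mathrm{DTW}(x,a)-\mathrm{DTW}(x,b)}{n}.$$

A test is sound if it certifies only pairs with $\Gamma(a,b)<0$. Quasi-polynomial means $2^{(\log n)^{O(1)}}$.

### B. Guarantees that cannot be computed

**Theorem 2 (Hardness at linear margin).** There are constants $\varepsilon>0$ and $c_0$ with the following property. Let $\Phi$ be a 3-CNF formula with $N$ variables and clauses in total, $N$ large, and let $w_0=2^{(\log N)^{c_0}}$. One can construct $\mathcal Q,a,b$ with values in $[0,1]$ such that

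$$\Gamma(a,b)\ge\varepsilon\ \text{ if $\Phi$ is satisfiable},\qquad \Gamma(a,b)\le-\varepsilon\ \text{ otherwise}.$$

The construction is deterministic, takes time polynomial in $n+w_0$, and can have either of two forms.

(a) The exponent is $p=1$, there is no band, and $n\le w_0$. The missing slots form one contiguous block and each has the interval $[0,1]$.

(b) The exponent is 1 or 2, and $n\ge w_0$ is any prescribed length. The conclusion holds for every band $w\ge w_0$.

**Corollary 3 (Limits of certification).**

(i) Unless NP has quasi-polynomial algorithms, no sound quasi-polynomial test certifies every pair with $\Gamma\le-\varepsilon$, even in form (a). The same applies to certifying a nearest neighbour or its label in a gallery of two series.

(ii) Unless coNP has nondeterministic quasi-polynomial algorithms, no sound proof system gives all such pairs proofs that can be checked in quasi-polynomial time.

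(iii) Under the exponential time hypothesis, no test as in (i) exists for general boxes and the band $w=2^{(\log\log n)^{c_0+1}}$.

*Proof.* Such a test or proof system would accept the constructed instance exactly when $\Phi$ is unsatisfiable. For labels, give $a$ and $b$ different ones. For (iii), suppose the test takes time $2^{(\log n)^k}$ with $k\ge1$, and use form (b) with $\log n=\lceil N^{1/(2k)}\rceil$. Then $w\ge w_0$ for large $N$, and satisfiability is decided in time $2^{O(\sqrt N)}$. This contradicts the hypothesis [21]. ∎

### C. The narrow-band end

**Proposition 4 (Narrow bands).** For values in $[0,1]$, band $w\ge1$ and $0<\delta<1$, the gap can be approximated within $\delta$ using $n(2/\delta)^{O(w)}$ operations.

*Proof.* Round the input and the completions to a grid of step $\Theta(\delta)$. A path has fewer than $2n$ pairs, so a fine enough grid changes $\Gamma$ by at most $\delta$.

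Let $D(t,i)$ be the DTW table. Then $D(t,i+1)\le D(t,i)+1$. Also $D(t,i)\le D(t,i')+2w$ for $i<i'$, by following the path to $(t,i')$ until it reaches column $i$ and then staying in that column. Hence $i-D(t,i)$ is nondecreasing along a row, with range at most $4w$. Up to an additive constant there are therefore $(2/\delta)^{O(w)}$ possible rows.

Scan the slots in order. For each pair of normalised rows for $a$ and $b$, keep the largest attainable difference of the two additive constants. The last step gives the rounded gap. ∎

The rest of the paper proves Theorem 2. Sections IV and V work with an arbitrary table of permitted matches. Section VI realises that table by series.

## IV. Alignment Boards

An adversarial completion can behave differently in different places. The alignment must profit from this, and its changing speed allows it to.

**Example.** Match a binary word of length four, in order, into $110110110$. A matched 1 earns 3 and a matched 0 earns 4. Both constant words earn 12. Every word with two letters of each kind embeds completely and earns 14.

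### A. Boards and prices

Let $D_0$ be a constant and $R$ a large even integer, both chosen later. Put $\Sigma=\{0,1\}^{D_0}$ and $W=11+2|\Sigma|$. Constants inside $O(\cdot)$ may depend on $D_0$. Call eleven residues modulo $W$ unconditional, and assign two of the others to each symbol of $\Sigma$.

A *board* of height $L$ is a set of *dots* $(t,i)\in[L]\times\mathbb Z$ with $t\equiv i\pmod W$. Its rows are grouped into *blocks* of $R^2W$ rows. A *filling* gives each block a symbol. A dot is active if its residue is unconditional or belongs to the symbol of its block. A *chain* is a sequence of active dots that increases strictly in both coordinates.

Consider a rectangle $(t,t']\times(i,i']$, with integer rows, real columns and sides $\Delta t,\Delta i$. It is *full* if $\Delta t=L$. Its *drift* and *surplus* are

$$\Delta=\Delta i-2\Delta t,\qquad s=W\cdot(\text{length of its longest chain})-3(\Delta t+\Delta i).$$

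We use two immediate facts.

- **F1.** If rectangles are placed corner to corner, their bounding rectangle has at least the sum of their surpluses. Any rectangle can be cut at prescribed rows into such a sequence with equality.
- **F2.** Moving a column boundary by $d$ changes the surplus by $O(d+1)$.

The three *prices* of a rectangle are $\omega_+=\Delta$, $\omega_-=-\Delta$ and $\omega_0=2\Delta t-\Delta$. They will be upper bounds on its surplus. Since $\Delta\ge-2\Delta t$,

$$\omega_0\le\omega_\pm+6\Delta t. \tag{1}$$

### B. Lanes

The next construction lets a chain choose a label cheaply, provided it then keeps a constant speed for a while. Fix integers $h,K$, put $h_k=hR^{2(k-1)}$, and let $L$ be a multiple of $h_{K+1}$. A $k$-interval is an aligned interval of $h_k$ rows. Take labels $\lambda=1,\dots,Q$ with $Q\le R/100$. Each has a *tilt* $\sigma_\lambda\in[-1,1]$, and distinct tilts differ by at least $1/R$.

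For $k\le K$ and $z\in\mathbb Z$, the line

$$i=(2+\sigma_\lambda)t+(100\lambda+Rz)h_k$$

is a *lane* of scale $k$ and label $\lambda$. Its part over a $k$-interval is the diagonal of a rectangle, called a *cell*. Suppose each cell is supplied with dots, which define its own surplus. Keep a cell if, in the row of its first corner, that corner is at distance at least $100h_{k'}$ from every other lane of every scale $k'\ge k$. The board consists of the dots of the kept cells.

**Lemma 5 (Lanes).** Fix a filling.

(a) Let $\omega$ be a price and $0\le e\le1$. If every cell has $s\le\omega+e\Delta t$, then every full rectangle has $s\le\omega+(e+O(1/R))L$.

(b) Fix $k\le K$ and choose a label for every $(k+1)$-interval. Suppose that over each $k$-interval $I$, all cells with the chosen label have surplus at least $v_Ih_k$. Let $\bar\sigma$ and $\bar v$ be the averages of the chosen tilts and of the $v_I$. Then every full rectangle of drift $\bar\sigma L$ has $s\ge(\bar v-O(KQ/R))L$.

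*Proof.* (a) The form $\omega'=\omega+3(\Delta t+\Delta i)$ has coefficients $(1,4)$, $(5,2)$ or $(7,2)$. In a cell of scale $k$, $W$ times the length of a chain is at most $\omega'+eh_k\le14h_k$.

Take two kept cells on different lanes, of scales $k\le k'$. The column distance to the second lane is at least $97h_{k'}$ on the first cell and at most $3h_{k'}$ on the second. This distance is 3-Lipschitz in the $\ell_1$ norm, so the cells are at least $31h_{k'}$ apart.

Split a chain into maximal runs on one lane. All cells of a run except the first and last lie, in order, inside the bounding rectangle of the run. So $W$ times its length is at most $\omega'+e\Delta t$ for that rectang, plus $28h_k$. The step to the next run has $\omega'\ge31h_k$ and pays the extra term. Only the term of the last run remains.

(b) Draw the polygon with the chosen tilts between the corners of the rectangle. Shift it by a uniformly random column offset in $[0,Rh_K)$. Over each $(k+1)$-interval, follow the nearest lane of scale $k$ with the chosen label, which is within $Rh_k$ of the polygon. By F1 and F2 these displacements cost $O(L/R)$.

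Each deleted cell on the route costs a further $O(h_k)$. A scale $k'>k$ deletes a cell only if the polygon is within $101h_{k'}$ of one of its lanes in the relevant row. This has probability $O(Q/R)$. At scale $k$, lanes of equal tilt delete nothing. For a label whose tilt differs by $d\in[1/R,2]$, the relative position advances by $dh_k$ per cell modulo $Rh_k$. That label deletes at most $(2+Rd)(1+200/d)=O(R)$ of the $R^2$ cells in the interval. The expected deleted share is thus $O(KQ/R)$, and some offset attains this bound. ∎

## V. Testing a Completion with One Chain

We use the PCP theorem [11] in the following form. For a constant $\theta>0$, a polynomial-time reduction turns $\Phi$ into a 3-CNF formula that is satisfiable if $\Phi$ is. If $\Phi$ is not, every assignment violates at least a share $\theta$ of its clauses. We replace $\Phi$ by this formula, assume $\theta\le1/576$, and set

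$$D_0=\lceil72/\theta\rceil,\quad \ell=\lceil\log N\rceil,\quad \eta=\ell^{-3},\quad R=2^{\ell^3}.$$

For a correctly encoded filling, the surplus will be bounded by a price, so drifting out and back earns nothing. For an inconsistent filling, a chain can drift one way where a message is supported and back where it is contradicted, earning in both directions.

### A. Levels

Let $\mathbb F$ be the field with $2^{\ell+1}$ elements, and give each variable its own point of $\mathbb F$. Let $\Omega$ consist of the three points of a random clause and an independent uniform point of $\mathbb F$.

A *level* has a message space $U^D$, where $U$ is a vector space over $\mathbb F_2$, and a linear hash $H=H_\Omega$ on $U$, applied to each coordinate. There are two kinds.

- $U$ is the space of polynomials over $\mathbb F$ of degree below $2^j$, with $j\le\ell$, and $H$ evaluates at the four points of $\Omega$.
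- $U=\mathbb F_2$ and $H$ is the identity.

In both cases, $\Pr_\Omega[H(u)\ne0]\ge1/2$ for $u\ne0$.

A *merge* passes from $U^D$ to $U^{D-1}$. It has $T=\binom D2$ *types*, the pairs $c\subseteq[D]$. The map $\pi_c$ replaces the two coordinates in $c$ by their sum, and it commutes with $H$. Its kernel consists of the vectors that have equal entries on $c$ and vanish elsewhere. Hence two distinct vectors agree under at most one $\pi_c$.

The top level has $2D_0\ell$ polynomials of degree below $2^\ell$. Merge until $D_0\ell$ remain, then split each into its low and high halves of coefficients. After $\ell$ repetitions the polynomials are constants. Split them into bits and merge until the message space is $\Sigma$.

A split is a bijection of messages, and the hash before it is a function of the hash after it. There are $O(\ell^2)$ merges, each with $T=O(\ell^4)$. Each level has $2^{O(\ell^2)}$ hash values. By telescoping,

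$$\sum_{\text{merges}}\frac1T\le\ell\cdot\frac1{D_0\ell}+\frac2{D_0}=\frac3{D_0}. \tag{2}$$

### B. Detecting disagreement

At a merge, identify a type $c$ and a lower message $m'$ with the coset $\pi_c^{-1}(m')$. A *test* consists of a set $S\subseteq[D]$ and an $\mathbb F_2$-linear functional $\chi$ on the hash space of one coordinate. Its value on a message is $\chi(\sum_{j\in S}H(m_j))$. It *applies* to type $c$ if $|S\cap c|$ is even. Its value is then a function of $H(\pi_cm)$.

**Lemma 6 (Agreement).** Let $\nu$ be a measure on these cosets, with total mass $|\nu|$ and mass at most $1/T$ on each type. Let $A$ be the largest mass of the cosets through one message. For a test, let $\alpha_0,\alpha_1$ be the masses of the cosets to which it applies with values 0 and 1. For random $\Omega$ and a uniformly random test,

$$\mathbb E\,[2\min(\alpha_0,\alpha_1)]\ge\frac{|\nu|-A-3/T}{96}.$$

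*Proof.* Assume $|\nu|>0$. Let $f(C)$ be the mass of the cosets disjoint from $C$, and let $\bar f$ be its mean under $\nu/|\nu|$. We first show that

$$3\bar f\ge|\nu|-A-3/T. \tag{3}$$

Choose $C$ with $f(C)\le\bar f$. If the cosets of other types that meet $C$ have mass below $|\nu|/2$, then $\bar f>|\nu|/2-1/T$, and (3) follows. Otherwise one of them, $C'$, has $f(C')\le2\bar f$. It meets $C$ in a single message $m$.

View types as edges on $[D]$. All but at most three types form a forest of three edges with the types of $C$ and $C'$. The three kernels are then linearly independent. If a coset of such a type meets $C$ at $m_1$ and $C'$ at $m_2$, the differences $m-m_1$, $m_1-m_2$ and $m_2-m$ lie in these kernels and sum to zero. So the coset contains $m$. This gives $A\ge|\nu|-3\bar f-3/T$, which is (3).

Now take two disjoint cosets, with representatives $m_1,m_2$. Disjointness means that $m_1-m_2$ has a nonzero sum on some component of the graph on $[D]$ formed by their types. The test applies to both with probability at least $1/4$, and $S$ is then a uniform union of components. The sum over $S$, its hash and the value of $\chi$ are successively nonzero with probability at least $1/2$ each. Thus $\mathbb E[2\alpha_0\alpha_1]\ge|\nu|\bar f/32$. Finally, $\min(\alpha_0,\alpha_1)\ge\alpha_0\alpha_1/|\nu|$. ∎

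### C. The recursive board

A *contract* at a level is a pair $(Y^+,Y^-)$ of disjoint sets of hash values. It specifies which messages earn from positive drift and which from negative drift. For a hash value $y$, call $\omega_+$ *valid* if $y\notin Y^-$, and call $\omega_-$ valid if $y\notin Y^+$. The price $\omega_0$ is always valid.

**Proposition 7 (Every filling has messages or a bonus).** Each level has a height $L$, an error $e\le18/D_0+o(1)$, a filling $X(m)$ for each message, and a board for each $\Omega$ and contract, with two properties.

(a) Under $X(m)$, every full rectangle has $s\le\omega+eL$ for every price $\omega$ that is valid for $H(m)$.

(b) For every filling there are a measure $\mu$ on messages, with $|\mu|\le1$, and a real function $g(\Omega)$ satisfying

$$\mathbb E\,g\ge(1-|\mu|)/288-e.$$

For every $\Omega$, every contract and all $0\le\alpha_\pm\le\mu\{m:H(m)\in Y^\pm\}$, every full rectangle of drift $(\alpha_+-\alpha_-)L$ has

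$$s\ge(\alpha_++\alpha_-+g(\Omega))L.$$

*Proof.* We work upwards from $\Sigma$. A *claim* is a label $(\sigma,y')$ of tilt $\sigma$, where $y'\in Y^+$ if $\sigma>0$ and $y'\in Y^-$ if $\sigma<0$. Any hash value $y'$ is allowed when $\sigma=0$. On a cell of a claim, every price valid for $y$ satisfies

$$\omega\ge|\sigma|\Delta t\ \text{ if }y'=y,\qquad \omega\ge-|\sigma|\Delta t\ \text{ always}. \tag{4}$$

Indeed, if $y'=y$ and $\sigma\ne0$, the price with sign opposite to $\sigma$ is not valid.

**The lowest level.** Use lanes with $K=1$, $h=W$ and $L=R^3W$, so that the 2-intervals are the $R$ blocks. The labels are the claims with $\sigma\in\{-1,0,1\}$. A cell with first corner $(t,i)$ receives dots $(t+r,i+r)$, with $r\in[W]$, for $9+3\sigma-|\sigma|$ unconditional residues $r$. If $\sigma\ne0$, it also receives them for the two residues of $y'$.

The surplus of the cell is $|\sigma|W$ if its block has symbol $y'$, and $-|\sigma|W$ otherwise. Let $X(m)$ be constant with value $m$. Then (a) follows from (4) and Lemma 5(a).

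For (b), let $\mu$ be the distribution of the block symbols. Give $\lfloor\alpha_\pm R\rfloor$ blocks with symbols in $Y^\pm$ the claim of their own symbol with tilt $\pm1$. Give the other blocks tilt zero. Lemma 5(b) and F2 give (b) with $g=-O(\eta)$. Thus $e=O(\eta)$.

**A split.** Use the board of the lower level with the preimage of the contract. Nothing else changes.

**A merge: construction.** Let the lower level have height $L'$ and error $e'$. Use lanes with $K=\ell^{10}$, $h=TL'$ and $L=h_{K+1}$. Cut the rows into strips of height $L'$, which take the $T$ types cyclically. The filling $X(m)$ uses $X(\pi_cm)$ on strips of type $c$.

A label prescribes a lower contract for each type. Stack the corresponding lower boards over the strips, and give each cell with that label the dots that it contains. There are two kinds of label.

- A claim $(\sigma,y')$, with $\sigma$ a multiple of $\eta$. If $\sigma\ge0$, type $c$ has $Y^+=\{\pi_cy'\}$, and $Y^-$ is the complement. If $\sigma<0$, the two sets are exchanged.
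- A test, with tilt zero. For a type to which it applies, $Y^+$ and $Y^-$ are the hash values with test value 0 and 1. For other types both sets are empty.

There are $2^{O(\ell^2)}$ labels, so the errors in Lemma 5 are $O(\eta)$.

**A merge: property (a).** Put $y=H(m)$. In a test cell, one of $\omega_\pm$ is valid in all strips. The drift is zero, so F1 gives $s\le e'\Delta t$.

In a claim cell with $y'=y$, one of $\omega_\pm$ is again valid throughout, and $s\le(|\sigma|+e')\Delta t$. If $y'\ne y$, the opposite price is valid for all types but at most one. For that type use $\omega_0$ and (1). This gives $s\le(-|\sigma|+e'+6/T)\Delta t$.

By (4) and Lemma 5(a), property (a) holds with

$$e=e'+6/T+O(\eta). \tag{5}$$

**A merge: choice of scale.** Fix a filling. Each strip $u$ has a measure $\mu_u$ and a function $g_u$. Regard $\mu_u$ as a measure on the cosets of its type. For a $k$-interval $I$, let $\nu_I$ and $g_I$ be the averages over its strips. Let $A_I(m)$ be the $\nu_I$-mass of the $T$ cosets through $m$.

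The vector $f_I=(\nu_I,|\nu_I|)$ has squared Euclidean norm at most 2. The vector of a $(k+1)$-interval $J$ is the average of those of its $k$-intervals $I$. So the means of $\|f_I-f_J\|^2$ telescope over $k$, and one of them is at most $2/K$. Fix that $k$ and put $d_I=\sqrt T\,\|f_I-f_J\|$. The mean of $d_I$ is $O(\eta)$, and

$$\big||\nu_I|-|\nu_J|\big|\le d_I,\qquad |A_I(m)-A_J(m)|\le d_I\ \text{ for all }m. \tag{6}$$

Let $m_J$ maximise $A_J(m)$. Write $A_J$ for the maximum and $B_J=|\nu_J|-A_J$. Call $J$ *decided* if $A_J\ge\frac23|\nu_J|$. Put $\rho_J=A_J-B_J$ for decided $J$ and $\rho_J=0$ otherwise. Define $\mu$ as the average over $J$ of the point mass $\rho_J$ at $m_J$. None of these choices depends on $\Omega$ or on the contract.

**A merge: property (b).** Let $J$ be decided, and take a claim $(\sigma,H(m_J))$ with $|\sigma|\le\rho_J$. Let $B_I(\Omega)$ be the $\nu_I$-mass of the pairs $(c,m')$ with $H(m')\ne\pi_cH(m_J)$. By (6),

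$$|\sigma|+B_I(\Omega)\le\rho_J+B_J+2d_I\le A_I(m_J)+3d_I.$$

Apply (b) in the strips of $I$. Use the average amount $B_I(\Omega)$ against the direction of the claim, and $\min\{A_I(m_J),|\sigma|+B_I(\Omega)\}$ in its direction. By F1 and F2, each cell over $I$ has surplus per row at least

$$|\sigma|+2B_I(\Omega)+g_I(\Omega)-O(d_I+\eta).$$

Let $G_J(\Omega)$ be the average of $2B_I(\Omega)$ over $I\subseteq J$. Distinct messages have distinct hashes with probability at least $1/2$, so

$$\mathbb E\,G_J\ge B_J=(|\nu_J|-\rho_J)/2. \tag{7}$$

If $J$ is undecided, use a test. With equal amounts in both directions, its cells over $I$ have surplus per row at least $2\min(\alpha_0,\alpha_1)+g_I(\Omega)$, where the masses refer to $\nu_I$. Choose the test that maximises the average of the first term over $I\subseteq J$, and call that average $G_J(\Omega)$. Write $\bar d_J$ for the average of $d_I$ in $J$. Lemma 6 and (6) give

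$$\mathbb E\,G_J\ge\big(|\nu_J|/3-2\bar d_J-3/T\big)/96. \tag{8}$$

Now let a contract and $\alpha_\pm$ be given. To the decided intervals with $H(m_J)\in Y^\pm$, assign tilts of the corresponding sign and size at most $\rho_J$. By the definition of $\mu$, these can contribute exactly $\alpha_+$ and $-\alpha_-$ to the average tilt. Round them towards zero to multiples of $\eta$. The other decided intervals use the claim $(0,H(m_J))$, and the undecided ones use their tests.

Lemma 5(b) and F2 give the required surplus, where $g$ is the average of the $g_u$, plus the average of the $G_J$, minus $O(\eta)$. Let $\bar\nu$ be the average of the $|\mu_u|$. By induction, (7) and (8),

$$\mathbb E\,g\ge\frac{1-\bar\nu}{288}-e'+\frac{\bar\nu-|\mu|}{288}-\frac1T-O(\eta).$$

So (b) also holds with (5). Summing (5) by (2), over $O(\ell^2)$ merges, bounds $e$ as stated. ∎

### D. Checking the formula

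**Proposition 8 (A hard board).** In quasi-polynomial time one can construct a board on $[M]\times[2M]$ with the following property. If $\Phi$ is satisfiable, some filling has no chain longer than $(9+\theta/3)M/W$. Otherwise every filling has a chain of length at least $(9+2\theta/3)M/W$.

*Proof.* A top message makes a variable true when its first polynomial is nonzero at the point of that variable. By interpolation every assignment arises in this way. The hash determines whether the clause of $\Omega$ is violated. Let $V_\Omega$ be the set of hash values for which it is.

Let $L$ be the top height. Use lanes with $K=1$, $h=2L$ and height $M=2LR^2$, with one label of tilt zero for each $\Omega$. A cell takes its dots from two stacked top boards. The first has the contract $(V_\Omega,\emptyset)$ and the second has $(\emptyset,\text{all hash values})$.

If $m$ encodes a satisfying assignment, repeat $X(m)$. Then $\omega_-$ is valid in both halves of every cell. Lemma 5(a) bounds the surplus of $(0,M]\times(0,2M]$ by $(e+o(1))M\le\theta M/3$.

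If $\Phi$ is unsatisfiable, take any filling. For the two halves of a cell, use the amount $\alpha=\mu_1\{m:H(m)\in V_\Omega\}\,|\mu_2|$ in opposite directions. The surplus per row is at least $\alpha+(g_1+g_2)/2$. Its expectation over $\Omega$ is at least

$$\theta\big(|\mu_1||\mu_2|+2-|\mu_1|-|\mu_2|\big)-e\ge\theta-e.$$

One label attains this on average over the rows. Lemma 5(b) gives surplus at least $2\theta M/3$.

Finally, $M=2^{O(\ell^{15})}$. Membership of a dot is decided by finding its kept cell and descending one level at a time. ∎

## VI. From Boards to Series

### A. Realising a table by words

Give each pair of letters a weight in $[0,1]$. A *matching* between two words is a set of index pairs that increases strictly in both coordinates. Let $\mathrm{val}$ be its largest possible weight.

**Lemma 9 (Parts).** Cut two words into $k$ and $k'$ consecutive parts. A matching with positive weights uses fewer than $k+k'$ pairs of parts.

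(a) Suppose positive weights occur only between parts whose indices agree modulo some $C\ge2$. Then at most $(k+k')/2$ pairs are used.

(b) Suppose all parts have length $L$, some pairs of parts are marked, and each unmarked pair has $\mathrm{val}\le\delta L$. If the longest strictly increasing sequence of marked pairs has length $j$, then $\mathrm{val}\le L(j+\delta(k+k'))$.

*Proof.* The used pairs form a nondecreasing sequence. The sum of the two indices grows at each step, and in (a) it grows by at least two. In (b), the used marked pairs form a bipartite graph with no $j+1$ disjoint edges. By König's theorem, $j$ parts cover them, and each part carries weight at most $L$. ∎

**Lemma 10 (Words for a table).** For each $\delta>0$ there are fixed finite alphabets and weights in $\{0,1\}$ with the following property. Given $E\subseteq[M]\times[2M]$, one can construct words $A_t,B_i$ of a common length $L$ in time quasi-polynomial in $M$. They satisfy $\mathrm{val}(A_t,B_i)\ge(1-\delta)L$ if $(t,i)\in E$, and $\mathrm{val}(A_t,B_i)\le\delta L$ otherwise.

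*Proof.* The two sides hold states $(u,\alpha)$ and $(v,\beta)$ modulo a prime $q\le P$. The pair is *true* if $\langle u,v\rangle+\alpha\equiv\beta$. Initially $u$ is row $t$ of the table, $v$ is the $i$th unit vector, $\alpha=0$ and $\beta=1$. Pad the dimension to a power of two. Take a prime $q=P$ between $P_0\log M$ and twice that number, where $P_0$ is a large constant.

In a round, the sides receive offsets $r,r'\in\{0,\dots,P^2-1\}^2$ and a common coin $c$ from a set $C$. There are two kinds of round.

**Halving.** While the dimension exceeds one, let $C=\mathbb Z_q\setminus\{0\}$ and cut $u,v$ into halves. The new states are

$$(u_0+cu_1,\ \alpha+cr_1+c^{-1}r_2),\qquad (v_0+c^{-1}v_1,\ \beta+cr'_1+c^{-1}r'_2).$$

A true pair stays true for every coin when $r'-r\equiv(\langle u_1,v_0\rangle,\langle u_0,v_1\rangle)$. For a false pair and any offsets, the new condition is a nonzero equation of degree at most two in $c$. At most two coins satisfy it.

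**Reducing the modulus.** In dimension one, while $P>P_0$, let $C$ be the set of primes up to $\lceil\sqrt P\rceil$. Represent the states by integers in $[0,q)$. The new states are $(u,\alpha+qr_1)$ and $(v,\beta+qr_1')$ modulo $c$, and the new bound $P$ is $\lceil\sqrt P\rceil$.

A true pair stays true when $r_1'-r_1=(uv+\alpha-\beta)/q$. For a false pair, $uv+\alpha-\beta-q(r'_1-r_1)$ is a nonzero integer of size at most $2P^3$. Only a share $O(\log^2P/\sqrt P)$ of the coins divide it.

**The words.** A final state is a single letter with an empty tag. The word of an earlier state concatenates the words of its successors in lexicographic order of offset and coin, and appends the coin to every tag. Two letters have weight one if their tags agree and their states form a true pair, and weight zero otherwise.

For a true pair, the shift $r'-r$ above can be taken in $[0,P]^2$. It preserves order and pairs all but a share $2/P$ of the successors into true pairs.

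For a false pair, let $\zeta$ bound the share of coins that make it true. Each word has $k=P^4|C|$ successor parts. By Lemma 9(a), a matching uses at most $k$ pairs of them. It uses fewer than $2P^4$ pairs of offsets, so at most $2\zeta k$ of the used pairs are true. The value per unit length of a false pair therefore grows by at most $2\zeta$ in the round.

Over all rounds, both errors sum to $O(\log^2P_0/\sqrt{P_0})$, which we make at most $\delta/2$. The length is $M^{O(\log\log M)}$.

**Removing the tags.** Put $\delta'=\delta/4$ and fix an alphabet of size $a\ge8^{1/\delta'}$. A word of length $k$ shares a subsequence of length at least $\delta'k$ with at most $4^ka^{(1-\delta')k}$ words of that length. A greedy choice therefore gives $2^k$ codewords without such common subsequences.

Take $k$ logarithmic in the number of tags. Replace each letter by the codeword of its tag, with its modulus and final state attached to every symbol. Give weight one when the symbols and moduli agree and the states form a true pair. The alphabets are now fixed. Good matchings survive, and Lemma 9(b) adds at most $2\delta'$ to the value per unit length. ∎

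### B. Letting every letter vary

So far a whole block shares one symbol. A box cannot impose this, so we enforce it with the example of Section IV. Give each letter of the second alphabet a *pattern* in $\{0,1,*\}^{D_0}$. An *annotation* $z$ gives each position of the first word its own vector in $\Sigma$. In $\mathrm{val}_z$, a pair keeps its weight if the vector agrees with the pattern outside the stars, and has weight zero otherwise.

**Proposition 11 (Hard words).** There are fixed alphabets, patterns and rational weights, and constants $\beta,\gamma>0$ and $r_0$, with the following property. Put $k=D_0+1$. For any $r\ge r_0$, one can construct a word $A$ with $r$ pieces of quasi-polynomial length $n_1$, and a word $B$ with $r+2k$ pieces of length $O(n_1)$.

(a) If $\Phi$ is satisfiable, some annotation has $\mathrm{val}_z(A,B)\le(\beta+\gamma)rn_1$.

(b) Otherwise every annotation has a matching of weight at least $(\beta+5\gamma)rn_1$. For some $0\le f<k$, it joins each piece $j$ only to piece $j+2f$.

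*Proof.* Apply Lemma 10 to the dots of Proposition 8. A piece of $A$ is $A_1\cdots A_M$. A block of this piece means the words of one block of rows. For an annotation, let $\iota_f$ count the positions whose bit $f$ differs from the majority in their block. We construct $k$ words to match against a piece, using separate letters for each.

Word 0 is $B_1\cdots B_{2M}$. The letters of $B_i$ have the symbol assigned to the residue of $i$ as their pattern, or all stars if the residue is unconditional. Put $\beta=(9+\theta/2)/W$ and take $\delta$ small. If $\Phi$ is satisfiable, annotate by the filling of Proposition 8. Lemma 9(b) bounds the value by $\beta n_1$. If it is not, compare any annotation with its majority filling. The value is at least

$$\big(\beta+\theta/(12W)\big)n_1-\textstyle\sum_f\iota_f. \tag{9}$$

For $1\le f\le D_0$, word $f$ has a part $(110)^{3l/4}$ for each block, where $l$ is the block length. Its patterns specify only bit $f$, with the displayed value. A matched 1 has weight $\beta$ and a matched 0 has weight $4\beta/3$. Record the parity of the block in the letters of both words, and give weight zero to unequal parities. If the annotation is constant on blocks, each pair of parts has value at most $\beta l$. Lemma 9(a) then bounds the total by $\beta n_1$.

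Any word with $j_0$ zeros and $j_1$ ones embeds greedily in $\lceil j_0+j_1/2\rceil$ periods of $110$. If zeros are the minority in a block, match the whole block. Otherwise match its $j_1$ ones and $\lfloor3l/4-j_1/2\rfloor$ of its zeros. For every annotation, the value against word $f$ is therefore at least

$$\beta n_1+\beta\iota_f/3-o(n_1). \tag{10}$$

Average (9) and the bounds (10) with weights proportional to $1,3/\beta,\dots,3/\beta$. The terms $\iota_f$ cancel, leaving at least $(\beta+5\gamma)n_1$ for a constant $\gamma>0$.

Each piece of $B$ concatenates the $k$ words. Record piece numbers modulo $2k$ in all letters. Allow positive weight between piece $j$ of $A$ and word $f$ in piece $j'$ only if $j'-j\equiv2f\pmod{2k}$. In case (a), Lemma 9(a) bounds the value by $(r+k)\beta n_1$, which suffices for large $r_0$. In case (b), sum the averaged bound over the pieces and choose the best $f$. ∎

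### C. Turning matchings into warping paths

Let $A,B$ be words over these alphabets, with weight function $\psi$. Insert dummy letters into $B$, at least $\Lambda\ge1$ before each letter and at least $|A|$ at the end. A dummy has weight zero and a pattern of stars.

Associate a vector $v$ with an annotated letter $s$ of $A$, and a vector $u$ with a letter $q$ of the extended word $B$.

| Coordinate | Entry of $v$ | Entry of $u$ |
|---|---|---|
| one for each non-dummy letter $q'$ | $\psi(s,q')/2$ | 1 if $q=q'$, else 0 |
| one *free* coordinate for each bit $f$ | $z_f$ | pattern bit $f$, with $*$ read as $1/2$ |
| one more for each bit $f$ | 1 | 0 if pattern bit $f$ is 1, else $1/2$ |

Let $d$ be the dimension. The *gadget* $X$ of $v$ lists $6j+v_j$ for $j=1,\dots,d$, followed by $-6j$ for the same $j$. The gadget $Y$ of $u$ lists $6j+u_j$, followed by $-6j+(p-1)u_j$. In $Y$, the positive entry of each free coordinate is followed by two extra entries $6j+1/2$.

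The series $\xi(z)$ lists the gadgets of $A$, with a zero between them and at both ends. We allow its $F=D_0|A|$ free entries to have any real $z_f\in[0,1]$. The series $a$ lists the gadgets of the extended word in the same way, with runs of $S$ zeros. Write $\|\cdot\|$ for the sum of the $p$th powers of absolute values. Let $\Xi$ be the largest $\|Y\|$, and take $S\ge2\Xi$.

Let $\mathrm{cost}(X,Y)$ be the cost of pairing each entry of $Y$ with the corresponding entry of $X$. With $Y_0$ the dummy gadget, put, for binary $z$,

$$\kappa=\|a\|+\sum_X\big(\mathrm{cost}(X,Y_0)-\|Y_0\|\big). \tag{11}$$

This does not depend on the binary annotation.

**Lemma 12 (Transfer to DTW).**

(a) For binary $z$, $\mathrm{DTW}(\xi(z),a)\ge\kappa-\mathrm{val}_z(A,B)$. This remains true if zero runs are lengthened.

(b) Let $z$ be real, and suppose that its rounding to the nearest bits has a matching of weight $V$. Let $n_2$ be the position of the last non-dummy letter, and let $C\ge3$ be an integer or infinite. There is a warping path of cost at most

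$$\kappa-V+\frac{|A|}{\Lambda}+\frac{4n_2}{C}-\sum_{\text{free entries}}\Big(2^{-p}-\big|z_f-\tfrac12\big|^p\Big).$$

It pairs each entry of $\xi(z)$ except the last with $O(C)$ entries.

*Proof.* (a) The *gain* of a pair of gadgets is $\|X\|+\|Y\|-\mathrm{cost}(X,Y)$. It equals $2\langle v,u\rangle$ plus a term depending only on $v$. For $p=1$ this follows from $\min(v_j,u_j)=v_ju_j$, as one of the two is binary. For $p=2$, the negative entries cancel the terms that are linear in $u$ alone.

By the table, the gain exceeds that of $(X,Y_0)$ by $\psi(s,q)$ minus the number of violated pattern bits. Moreover, the gain of $(X,Y_0)$ is at least $\|X\|+\Xi/2$. This holds entry by entry, because $(y+1)^p\le2(y^p-1)$ for $y\ge5$.

Given a warping path, join two gadgets if it pairs entries of both. Define the gain of a component as the sum of its norms minus the cost of the pairs involving it. An isolated gadget is paired only with zeros and has gain at most zero. A component with one edge has at most the gain of that pair, because the corresponding entry is the cheapest available partner for each entry of $Y$.

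A component with $l$ gadgets of $a$ pairs at least $(l-1)S$ zeros with nonzero entries. If $l\ge2$, its gain is at most $\sum\|X\|$. If $l=1$ and it has several gadgets $X$, its gain is at most $\sum\|X\|+\Xi$. In both cases this is at most the sum of their dummy gains. The components with one edge form a matching, and (a) follows.

(b) Discard matched pairs of weight zero. Assign the letters of $A$ in order to increasing positions of the extended word, using three moves.

1. If the partner of the letter is between 1 and $C$ positions ahead, take it.
2. If the partner is farther ahead, jump $C-1$ or $C$ positions to a dummy.
3. If there is no partner ahead, take the next dummy.

There are at most $2n_2/C$ jumps. Only the third move can pass the partner of a later letter. In that event the $\Lambda$ dummies before the partner have all been used, unless a jump landed among them. So at most $|A|/\Lambda+4n_2/C$ matched pairs are lost.

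Pair assigned gadgets by corresponding entries, and pair everything else in $a$ with zeros. For the rounded annotation, the cost is $\kappa$ minus the retained weight.

A free entry contributes $|z_f-u_j|^p+2|z_f-\frac12|^p$. For $u_j\in\{0,\frac12,1\}$, rounding $z_f$ does not decrease $|z_f-u_j|^p+|z_f-\frac12|^p$. The remaining copy of $|z_f-\frac12|^p$ gives the last term of the bound. ∎

### D. Proof of Theorem 2

Use Proposition 11, write $n_A=rn_1$, and fix $\Lambda\ge4/\gamma$. We construct series of length $O(n_A)$ whose entries are bounded by a constant. Their unnormalised gap will be at least $\gamma n_A$ or at most $-\gamma n_A$. An affine map to $[0,1]$ then gives the theorem.

**Form (b).** Encode every piece separately, with $n_1$ final dummies in each piece of $B$. The box consists of all series $\xi(z)$. Let $b$ be $\xi(\frac12,\dots,\frac12)$ with $J/r$ ones and a zero appended to each piece. Here $J$ is a multiple of $r$ within $r$ of

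$$\kappa-2^{-p}F-(\beta+3\gamma)n_A.$$

This number is $O(n_A)$, and it is positive because $a$ has at least $2n_A$ dummy gadgets. Pad all pieces with zeros to a common length $n_0=O(n_1)$. Take $r=\lfloor n/n_0\rfloor-2k$, and pad the three series to length $n$.

Each appended one costs at least 1, and each free entry costs at least $|z_f-\frac12|^p$. Pairing the two with each other costs more than the sum of these bounds. Aligning piece by piece attains them, so

$$\mathrm{DTW}(\xi(z),b)=J+\sum\big|z_f-\tfrac12\big|^p.$$

If $\Phi$ is satisfiable, Proposition 11(a) and Lemma 12(a) give a gap of at least $2\gamma n_A-r$.

Otherwise take any real $z$ and apply Proposition 11(b) to its rounding. Apply Lemma 12(b), with $C=\infty$, to each piece $j$ and its partner $j+2f$. Pair the unused pieces of $a$ with zeros. Since (11) is additive, the gap is at most $-2\gamma n_A+n_A/\Lambda+r$.

All paths that we constructed stay within a band of width $(2k+1)n_0$, and the lower bounds hold for every band. A large enough $c_0$ gives $w_0\ge(r_0+2k+1)n_0$, which proves form (b).

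**Form (a).** Take $p=1$ and $r=r_0$, and encode the whole words as in Section VI-C. Choose a constant $C$ with $4n_2/C\le\gamma n_A/4$. Let $\xi(z)$ have $G+1$ entries, and let $E_j$ be the range of entry $j$. It is a point or an interval of length one. Consecutive ranges are at least 5 apart.

The query has $G$ missing slots followed by observed zeros. Each missing slot has the full interval $[-6d,6d+1]$. For each $j$, the series $b$ has a *run* of $\Lambda'$ copies of the left end of $E_j$ and $\Lambda'$ copies of the right end. The constant $\Lambda'$ is chosen large below. Append dummy gadgets to $a$ until

$$\kappa=\Lambda'F+(\beta+3\gamma)n_A+O(1),$$

and pad all three series with zeros to a common length.

The completion $\xi(z)$ has distance at most $\Lambda'F$ from $b$. If $\Phi$ is satisfiable, Lemma 12(a) therefore gives a gap of at least $2\gamma n_A-O(1)$.

Suppose that $\Phi$ is unsatisfiable, and let $x$ be any completion. Regard its observed zeros as a single entry, so that it has $G+1$ entries. From an optimal path to $b$, choose one partner for each entry of $b$. Call an entry of $x$ *good* for run $j$ if it is chosen in that run and lies within 2 of $E_j$. Let $m_j$ be the number of such entries, and let $m^*$ be the number of runs with $m_j=0$.

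An entry cannot be good for two consecutive runs. If it is good for run $j$ and a later run, it is the only partner of run $j+1$, so $m_{j+1}=0$. Hence $\sum_jm_j\le G+1+m^*$. It follows that at most $2m^*$ runs have $m_j\ge2$.

A run with $m_j=0$ costs at least $4\Lambda'\ge\Lambda'(|E_j|+3)$, where $|E_j|$ is the length of the range. A run with $m_j=1$ costs at least $\Lambda'(|E_j|+d_j)$, where $d_j$ is the distance from its good entry to $E_j$. Every other run costs at least $0\ge\Lambda'(|E_j|-1)$. Thus

$$\mathrm{DTW}(x,b)\ge\Lambda'(F+Z),\qquad Z=m^*+\sum_{m_j=1}d_j. \tag{12}$$

For runs with $m_j=1$, project the good entry onto $E_j$. For the other runs choose any point of $E_j$. This defines a series $\xi(z)$. By the counts above, $x$ is obtained from it by value changes of total size at most $\sum d_j$ and by $O(m^*+1)$ insertions and deletions, leaving the last zero intact.

Apply these changes to the path from Lemma 12(b) and Proposition 11(b). The partners of a deleted entry pass to a neighbouring entry, and an inserted entry needs one new pair. Every affected entry of $\xi(z)$ had $O(C)$ partners. Hence

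$$\mathrm{DTW}(x,a)\le\kappa-(\beta+5\gamma)n_A+\gamma n_A/2+C'(Z+1).$$

The constant $C'$ does not depend on $\Lambda'$, because the appended dummies are paired with the last zero. Choose $\Lambda'\ge C'$ and subtract (12). Every completion has gap at most $-3\gamma n_A/2+O(1)$, which proves form (a). ∎

## VII. Limitations and Conclusion

The restriction to fixed time positions in [1] cannot be lifted to DTW, even if one gives up exactness and asks only about pairs with a linear margin. A narrow band restores tractability, but only up to a width between $(\log n)^{O(1)}$ and $\exp((\log\log n)^{O(1)})$.

The reduction is quasi-polynomial, so we have not proved NP-hardness. The margin $\varepsilon$ is an absolute but very small constant, and the result is asymptotic. It does not prevent useful certificates on short sensor series, and we report no experiments. The single-gap form is proved for absolute cost, while squared cost and bands use scattered gaps with narrower intervals. The largest hard margin and the exact band threshold remain open.
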